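# Cube-root complexity of an exterior-point method for convex quadratic programs with a strictly complementary solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a global bound on the number of Newton systems solved by an exterior-point method (EPM) for linear and convex quadratic programs with $p$ inequalities. Let a strictly complementary solution have positive slacks and multipliers $z_1,\dots,z_p$, and let bounds $Z\ge\max z_i$ and $H\ge\sum 1/z_i$ be given. With $\kappa=ZH$, the method identifies the active set after $O(\kappa^{1/3}\ln^3 2\kappa)$ Newton systems, whatever the matrices of the problem are. If the solution is unique, it is then found exactly. For problems whose right-hand sides and costs are perturbed by independent noise of bounded density, and whose optimal slacks and multipliers are bounded, this gives the exact solution after $\tilde O(p^{1/3})$ systems with any fixed probability less than one. For $4p\le\kappa\le p^{3/2}$, no deterministic method that sees the problem only through Newton systems can improve the exponent $1/3$ for finding an approximate solution.

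**Keywords** Nonlinear rescaling · Exterior-point method · Strict complementarity · Smoothed analysis · Oracle complexity

## 1 Introduction

The exterior-point method (EPM) of Griva and Polyak [11] makes one Newton step on the primal–dual system of the nonlinear rescaling (NR) method [19, 20] for each update of the multipliers. Under the standard second-order optimality conditions it converges with order 1.5 near the solution. The local theory does not say how many steps pass before the active constraints are recognized and this "hot start" begins. In particular, it does not say whether an exterior method can get there in fewer than the roughly $\sqrt p$ steps of interior-point methods, where $p$ is the number of inequalities.

We answer this question for a modified EPM applied to linear and convex quadratic programs. Only one of the second-order conditions, strict complementarity, enters the bound. Let $z_i>0$ be the sum of the $i$th slack and the $i$th multiplier at a solution. Suppose that bounds $Z\ge\max z_i$ and $H\ge\sum1/z_i$ are known, and put $\kappa=ZH$. We prove three results.

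1. The active set is identified after $O(\kappa^{1/3}\ln^3 2\kappa)$ Newton systems. If the solution is unique, one more linear system gives it exactly (Theorem 1).
2. Let the right-hand sides and costs be perturbed as in Sect. 6 by independent variables with densities at most $\phi$. Then $H=O(\phi p\ln 2p)$ is a valid bound with any fixed probability less than one. Hence a solution bounded by $Z$ is found exactly after $\tilde O((p\phi Z)^{1/3})$ systems, for arbitrary unperturbed matrices (Theorem 2).
3. For $\kappa\ge4p$, a deterministic method that sees the problem only through Newton systems needs $\Omega(\min\{\kappa^{1/3},\sqrt p\})$ of them in the worst case to find an approximate solution (Theorem 3).

Here $\tilde O$ hides logarithmic factors, and arithmetic is exact.

Interior-point methods need $O(\sqrt p)$ Newton steps per digit [14, 21], and the size of the $z_i$ governs their finite termination [16]. The smoothed bounds of [9, 23] also contain the factor $\sqrt p$. Those papers perturb the matrix as well, depend only logarithmically on the noise level, and need no bound $Z$. Theorem 2 is below $\sqrt p$ when $\phi Z$ is polynomially smaller than $\sqrt p$. Complexity bounds for other non-interior Newton methods appear in [7, 15].

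Cube-root bounds are known for approximate maximum flow and $l_\infty$ regression [3, 5, 6, 10, 13], with a polynomial dependence on the accuracy, and for problems with M-matrices [25]. We know of no published cube-root bound for the exact solution of perturbed problems with arbitrary matrices. Lower bounds such as [8] concern methods that follow the central path, whereas Theorem 3 allows arbitrary diagonal weights.

Several of our tools are borrowed. The inner cycle is a proximal method of multipliers [22] with a nearly exponential update [24]. Its regularization follows the large-step rule of Monteiro and Svaiter [17], which produces a power $2/3$ of the radius, as in [3]. The additive term in the multipliers update resembles the fixed-share rule [12]. The probabilistic argument is in the spirit of [2], and the lower bound uses a resisting oracle [18].

The main new ingredient is the outer iteration. It rescales the larger member of each complementary pair, whether slack or multiplier, and weights the pairs as the inverse barrier [4] does. This is what brings in the sum $\sum1/z_i$, which random perturbations keep nearly linear in $p$.

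Section 2 states the problem. Sections 3 and 4 treat the multipliers update and the inner cycle. Section 5 describes the EPM and proves its complexity. Perturbed problems are considered in Sect. 6 and the lower bound in Sect. 7. Some open questions close the paper.

## 2 Statement of the problem and basic assumptions

Let $Q$ be symmetric positive semidefinite and let $A$ have $p$ rows. We consider the problem

$$\min\{\tfrac12x^TQx+c^Tx \mid Ax\ge b,\ Bx=d\}. \tag{P}$$

The equations may be absent, and $Q=0$ is allowed. We assume that $B$ has full row rank and that $Q$, $A$, $B$ have no common nonzero null vector. The norm $\|\cdot\|$ is Euclidean, and all constants in $O(\cdot)$ are absolute.

Define the affine set

$$\mathcal M=\{(s,\lambda):\ s=Ax-b,\ \ Qx+c=A^T\lambda+B^T\nu,\ \ Bx=d\ \text{ for some } x,\nu\}.$$

It is monotone: for any two of its points,

$$\langle s-s',\lambda-\lambda'\rangle=(x-x')^TQ(x-x')\ge0. \tag{1}$$

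A *solution* is a point of $\mathcal M$ with $s\ge0$, $\lambda\ge0$ and $\langle s,\lambda\rangle=0$. These are the K-K-T conditions, and a solution determines an optimal $x$. A solution is *strictly complementary* if $s+\lambda>0$. An *$\varepsilon$-solution* is a pair $s,\lambda\ge0$ with $\langle s,\lambda\rangle=0$ whose distance to $\mathcal M$ is at most $\varepsilon$.

A *Newton system* is the following task. Given a positive diagonal matrix $D$ and $r\in\mathbb R^p$, find

$$(s,\lambda)\in\mathcal M\quad\text{with}\quad\lambda+Ds=r. \tag{2}$$

It reduces to the nonsingular system

$$(Q+A^TDA)x-B^T\nu=A^T(r+Db)-c,\qquad Bx=d.$$

Primal–dual interior-point methods solve systems of this form. So does the method of [11] when it is applied to (P) without equations.

Our basic assumption is that numbers $Z$ and $H$ are given such that some solution $(s^*,\lambda^*)$ satisfies

$$0<z_i:=s_i^*+\lambda_i^*\le Z\quad(i=1,\dots,p),\qquad\sum_{i=1}^p\frac1{z_i}\le H. \tag{3}$$

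We put $\kappa=ZH$. Note that $\kappa\ge p$ and $z_i\ge1/H$. The standard second-order optimality conditions imply that the solution is unique and strictly complementary.

**Lemma 1**

(1) *If the solution is unique and strictly complementary, then it is the only point of $\mathcal M$ that vanishes in the $p$ positions where the solution vanishes.*

(2) *If every solution is strictly complementary, then there is at most one solution.*

*Proof* (1) A small move from the solution towards another such point would give a second solution.

(2) For two distinct solutions, (1) gives $\langle s,\lambda'\rangle=\langle s',\lambda\rangle=0$. By strict complementarity they vanish in the same positions. The line through them lies in $\mathcal M$, vanishes in these positions, and leaves the nonnegative orthant. The point where it leaves is a solution that is not strictly complementary. □

## 3 Constraint transformation and the multipliers update

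We use the transformation $\psi$ defined by $\psi(0)=0$ and

$$\psi'(q)=\begin{cases}\frac32e^{-(2q+1)/3},&q\le-\frac12,\\ 1-q,&|q|\le\frac12,\\ \frac12e^{1-2q},&q\ge\frac12.\end{cases}$$

It belongs to the class of transformations considered in [11]. The function $\psi'$ is positive, convex and continuously differentiable, and $0<-\psi''\le2\psi'$.

The next lemma describes one update of one multiplier. The error of linearization does not appear in its conclusion, so it cannot accumulate over the steps.

**Lemma 2** *Let $\mu>0$, $\gamma>0$, $0<\theta\le\frac12$ and $|\hat q-q|\le\frac14$. Put*

$$\hat\mu=\mu\big(\psi'(q)+\psi''(q)(\hat q-q)\big),\qquad\mu^+=\mu+\theta(\gamma-\hat\mu\hat q).$$

*Then $0<\hat\mu\le\frac32\mu\psi'(q)$, $\mu^+>0$, and*

$$\ln\frac{\mu^+}{\mu}\ge\theta\Big(-\hat q+\frac{\gamma}{70(\hat\mu+\gamma)}\Big). \tag{4}$$

*Proof* Let $\beta=\hat\mu/\mu$. From $|\psi''|\le2\psi'$ we get $\frac12\psi'(q)\le\beta\le\frac32\psi'(q)$. We claim that

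$$\beta\hat q\le\hat qe^{-\hat q/2}. \tag{5}$$

There are three cases.

- If $\hat q\ge0$, then convexity of $\psi'$ gives $\beta\le\psi'(\hat q)\le e^{-\hat q}\le e^{-\hat q/2}$.
- If $\hat q<0$ and $q\ge-\frac12$, then $q<\frac14$ and $\hat q\ge-\frac34$. Hence $\beta=1-\hat q\ge e^{-\hat q/2}$.
- If $\hat q<0$ and $q<-\frac12$, put $\omega=\frac23(\hat q-q)$, so that $|\omega|\le\frac16$. Then
$$\beta=\tfrac32e^{-1/3}e^{-2\hat q/3}e^{\omega}(1-\omega)\ge\tfrac32e^{-1/3}(1-\omega^2)e^{-2\hat q/3}\ge e^{-\hat q/2}.$$

This proves (5). Put $E=1-\theta\beta\hat q$, so that $\mu^+=\mu E+\theta\gamma$. By (5), $E\ge1-\theta\hat qe^{-\hat q/2}>0$. The logarithm of the middle expression is concave in $\theta$ and vanishes at $\theta=0$. Comparing with $\theta=\frac12$, we obtain

$$\ln E\ge\theta\big(-\hat q+\delta(\hat q)\big),\qquad\delta(\hat q):=2\ln\big(e^{\hat q/2}-\hat q/2\big)\ge0.$$

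The function $\delta$ decreases on the negative axis and increases on the positive axis, and $\delta(\pm\frac14)>\frac1{70}$. This proves (4) for $|\hat q|\ge\frac14$.

If $|\hat q|<\frac14$, then $|q|\le\frac12$ and $\beta=1-\hat q\in(\frac34,\frac54)$. Hence $\mu E\le2\hat\mu$ and

$$\ln\frac{\mu^+}{\mu E}\ge\frac{\theta\gamma}{\mu E+\theta\gamma}\ge\frac{\theta\gamma}{2(\hat\mu+\gamma)}.$$

Adding $\ln E\ge-\theta\hat q$ gives (4). □

## 4 Primal–dual nonlinear rescaling cycle

A *frame* assigns to each index $i$ a *leading variable* $u_i$, which is either $s_i$ or $\lambda_i$, and a *scale* $\sigma_i>0$. The other variable of the pair is denoted by $v_i$. In a fixed frame we use the coordinates

$$t_i=u_i/\sigma_i,\qquad y_i=\sigma_iv_i,$$

and we write $(t,y)\in\mathcal M$ for the corresponding points. Inequality (1) becomes $\langle t-t',y-y'\rangle\ge0$. Finding $(t,y)\in\mathcal M$ with $y+Dt=r$, where $D$ is positive diagonal, is a Newton system. The solution in (3) has coordinates $(u^*,v^*)$ and $(t^*,y^*)$.

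A cycle takes as input a frame, numbers $R\ge2^{15}$ and $W>0$, and weights $w_i$ with

$$w_i\ge64W/R^2,\qquad\sum_iw_i\le W. \tag{6}$$

Its parameters are

$$k=\tfrac18R^{-2/3},\qquad L=4\ln R,\qquad T=8L/k,\qquad\rho=\frac{WT}{2R^2}.$$

Given multipliers $\mu>0$, the NR step for the constraints $t\ge0$ looks for $(\hat t,\hat y)\in\mathcal M$ with $\hat y_i=\mu_i\psi'(k\hat t_i)$. We linearize this equation at the current point $t$ and add a regularization term with parameter $\alpha>0$:

$$(\hat t,\hat y)\in\mathcal M,\qquad\hat\mu_i=\mu_i\big(\psi'(kt_i)+k\psi''(kt_i)(\hat t_i-t_i)\big),\qquad\hat y=\hat\mu-\alpha(\hat t-t). \tag{7}$$

Since $\psi''<0$, this is one Newton system. No sign condition is imposed on $\hat t$ or $\hat y$. We call $\alpha$ *acceptable* if $k\|\hat t-t\|\le\frac14$.

The cycle starts from $\mu=w$ and from the point $(t^0,y^0)\in\mathcal M$ with $y^0+(32W/R)\,t^0=0$. It repeats the following step.

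1. Find an integer $m\ge0$ such that $\alpha=2^{m+1}\rho$ is acceptable, and either $m=0$ or $\alpha/2$ is not acceptable. To do so, try $m=0,1,2,4,8,\dots$ and then bisect.
2. With the solution of (7) for this $\alpha$ and with $\theta=\rho/\alpha$, set
$$(t,y):=(\hat t,\hat y),\qquad\mu_i:=\mu_i+\theta k(w_i-\hat\mu_i\hat t_i). \tag{8}$$

The cycle stops as soon as the sum $S$ of the numbers $\theta$ is at least $T$. We denote by $\bar t,\bar y,\bar\mu$ the averages of $\hat t,\hat y,\hat\mu$ over the steps, with weights $\theta/S$. Thus $(\bar t,\bar y)\in\mathcal M$.

**Lemma 3** *Every step is well defined and keeps $\mu>0$. With $g_i=\mu_i\psi'(kt_i)$, the solution of (7) satisfies*

$$\alpha\|\hat t-t\|\le\|g-y\|. \tag{9}$$

*In every step either $\theta=\frac12$ or $k\|\hat t-t\|\ge\frac18$.*

*Proof* Write $\Delta=\hat t-t$. Then $\hat y=g-D_0\Delta-\alpha\Delta$, where $D_0$ is positive diagonal and does not depend on $\alpha$. Monotonicity gives $\langle\Delta,\hat y-y\rangle\ge0$, which implies (9). So all large $\alpha$ are acceptable. Positivity of $\mu$ follows from Lemma 2 with $q=kt_i$, $\hat q=k\hat t_i$ and $\gamma=kw_i$.

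Let $m>0$, and let $\Delta'$ correspond to $\alpha/2$, so that $\|\Delta'\|>1/(4k)\ge\|\Delta\|$. Monotonicity for the two solutions of (7) gives $\langle\Delta'-\Delta,\frac12\Delta'-\Delta\rangle\le0$. By the Cauchy–Schwarz inequality,

$$(\|\Delta'\|-\|\Delta\|)\big(\tfrac12\|\Delta'\|-\|\Delta\|\big)\le0.$$

Hence $\|\Delta\|\ge\frac12\|\Delta'\|>1/(8k)$. □

**Lemma 4** *Suppose that (6) holds and that*

$$\|t^*\|\le R,\qquad\sum_iy_i^*\le32W. \tag{10}$$

*Then the cycle solves $O(R^{2/3}\ln^2R)$ Newton systems, and*

$$\langle\bar\mu,t^*\rangle+\langle\bar t,y^*\rangle\le3W, \tag{11}$$

$$\bar t_i+\frac18\ge\frac{w_i}{70(\bar\mu_i+kw_i)},\qquad i=1,\dots,p, \tag{12}$$

$$\|\bar t-t^*\|\le6R,\qquad\|\bar y-\bar\mu\|\le4W/R. \tag{13}$$

*Proof* Monotonicity for $(t^0,y^0)$ and $(t^*,y^*)$ gives

$$\|t^0-t^*\|\le\|t^*\|+\frac{R}{32W}\|y^*\|\le2R.$$

Consider one step. We have $\rho(\hat t-t)=\theta(\hat\mu-\hat y)$. Monotonicity and $\langle t^*,y^*\rangle=0$ give $\langle\hat y,\hat t-t^*\rangle\ge\langle y^*,\hat t\rangle$. Therefore

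$$\frac\rho2\big(\|\hat t-t^*\|^2-\|t-t^*\|^2+\|\hat t-t\|^2\big)=\theta\langle\hat\mu-\hat y,\hat t-t^*\rangle\le\theta\big(\langle\hat\mu,\hat t\rangle-\langle\hat\mu,t^*\rangle-\langle\hat t,y^*\rangle\big).$$

By (8), the quantity $k^{-1}\sum_i\mu_i$ increases by at most $\theta(W-\langle\hat\mu,\hat t\rangle)$. We add these two relations and sum over the steps made so far. With $t,\mu,S$ denoting the current values, we obtain

$$\frac\rho2\Big(\|t-t^*\|^2+\sum\|\Delta\|^2\Big)+\frac1k\sum_i\mu_i+\sum\theta\big(\langle\hat\mu,t^*\rangle+\langle\hat t,y^*\rangle\big)\le2\rho R^2+\frac Wk+SW\le3WT. \tag{14}$$

Here and below, sums without an index run over the steps. We used $S\le T+\frac12$ and $1/k\le T/8$.

Summing (4) over the same steps gives

$$\ln\frac{\mu_i}{w_i}\ge k\sum\theta\Big(-\hat t_i+\frac{w_i}{70(\hat\mu_i+kw_i)}\Big). \tag{15}$$

Let $\Lambda=\max\{0,\max_i\ln(\mu_i/w_i)\}$. By (10) and (15),

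$$\sum\theta\langle\hat t,y^*\rangle\ge-32W\Lambda/k.$$

All other terms on the left of (14) are nonnegative, so $\sum_i\mu_i\le24WL+32W\Lambda$. If $\Lambda>L$, then (6) gives

$$e^\Lambda\le\frac{R^2}{64W}\,56W\Lambda\le R^2e^{\Lambda/2}.$$

This means $\Lambda\le4\ln R=L$, a contradiction. Thus after every step $\Lambda\le L$, and (14) yields

$$\sum_i\mu_i\le56WL,\qquad\|t-t^*\|^2+\sum\|\Delta\|^2\le\frac2\rho\,7WT=28R^2. \tag{16}$$

At most $2T+1$ steps have $\theta=\frac12$. By Lemma 3 and (16), there are at most $64k^2\cdot28R^2$ other steps. So the cycle has $O(R^{2/3}\ln R)$ steps.

Next we bound the cost of finding $m$. By (16), $t_i\ge-6R$ and hence $\|g\|\le We^{O(R)}$. Initially $\|y^0\|\le96W$. By (7), (9) and Lemma 2, $\|\hat y\|\le\|y\|+\frac52\|g\|$. Thus $\|g-y\|\le We^{O(R)}$ in every step. Since $\rho\ge W/R^2$, inequality (9) shows that all $m$ beyond some $O(R)$ give acceptable values of $\alpha$. The search therefore takes $O(\ln R)$ systems per step.

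Finally, at termination $S\ge T$. Dividing (14) by $S$ gives (11). Dividing (15) by $kS\ge8L$, and using $\Lambda\le L$ and Jensen's inequality, gives (12). The first bound in (13) follows from (16). The second follows from $\bar y-\bar\mu=-\rho(t-t^0)/S$ and $\|t-t^0\|\le8R$. □

## 5 Exterior-point method

Put $\Gamma=2^{30}$ and $R=\sqrt{\Gamma\kappa}$, so that $k\le2^{-13}$. In frame 0 all slacks are leading and all scales equal $Z$. No feasible starting point is needed. For $j=0,1,\dots$, stage $j$ of the EPM turns frame $j$ into frame $j+1$ by the following operations.

1. Set
$$\tau=2^{-j}Z^3,\qquad W=\frac{\Gamma\tau H}{16},\qquad w_i=560\,\tau\Big(\frac1{\sigma_i}+\frac1Z\Big). \tag{17}$$
2. Run the cycle of Sect. 4 and compute
$$U_i=\sigma_i\big(\bar t_i+\tfrac14\big),\qquad V_i=\tau/U_i^2. \tag{18}$$
3. Take $\sigma_i^+=\max\{U_i,V_i\}$ as the new scale. If $V_i>U_i$, make $v_i$ the leading variable of pair $i$.

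One may regard $U_i$ and $V_i$ as estimates of $u_i^*$ and $v_i^*$. The relation between them is the optimality condition for the inverse barrier $\tau/u_i$.

The next lemma is the core of the analysis. Its first inequality says that the weight of the wrongly chosen leading variables decays geometrically. Its second inequality keeps the solution within the same radius $R$ in every frame.

**Lemma 5** *Under assumption (3), frame $j$ satisfies*

$$\sum_i\sigma_iv_i^*\le2\Gamma H\,2^{-j}Z^3,\qquad\sum_i\frac{z_i}{\sigma_i^2}\le\Gamma H, \tag{19}$$

*and conditions (6) and (10) hold in stage $j$.*

*Proof* For $j=0$ the two sums are at most $pZ^2\le HZ^3$ and $p/Z\le H$. Assume (19) for frame $j$.

We first check (6) and (10). The Cauchy–Schwarz inequality gives

$$\sum_i\frac1{\sigma_i}\le\Big(\sum_i\frac{z_i}{\sigma_i^2}\Big)^{1/2}\Big(\sum_i\frac1{z_i}\Big)^{1/2}\le\sqrt\Gamma H. \tag{20}$$

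Hence $\sum_iw_i\le560(\sqrt\Gamma+1)\tau H\le W$. Also $w_i\ge4\tau/Z=64W/R^2$. Next,

$$\|t^*\|^2\le Z\sum_i\frac{z_i}{\sigma_i^2}\le R^2,\qquad\sum_iy_i^*=\sum_i\sigma_iv_i^*\le32W.$$

So Lemma 4 applies.

By (12), $U_i>\sigma_i/8$ and

$$\bar\mu_i+kw_i\ge\frac{w_i\sigma_i}{70U_i}\ge\frac{8\tau}{U_i}\ge\frac{\tau\sigma_i}{U_i^2}=\sigma_iV_i.$$

By (19) and (20),

$$k\langle w,t^*\rangle\le560k\tau\sum_i\Big(\frac{z_i}{\sigma_i^2}+\frac1{\sigma_i}\Big)\le1120\,k\Gamma\tau H\le3W.$$

Together with (11), these bounds give

$$G:=\sum_i(U_iv_i^*+V_iu_i^*)\le\langle\bar t,y^*\rangle+\frac14\sum_iy_i^*+\langle\bar\mu,t^*\rangle+k\langle w,t^*\rangle\le14W\le\Gamma\tau H.$$

In frame $j+1$, the $i$th term of the first sum in (19) is $U_iv_i^*$ if the leading variable is kept and $V_iu_i^*$ if it is changed. So this sum is at most $G$, which is the required bound.

For the second sum we use $\min\{U_i,V_i\}\ge\tau/(\sigma_i^+)^2$. This is an equality if $U_i\ge V_i$. Otherwise $U_i=\tau/(U_iV_i)\ge\tau/V_i^2$. Consequently

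$$\tau\sum_i\frac{z_i}{(\sigma_i^+)^2}\le\sum_i\min\{U_i,V_i\}(u_i^*+v_i^*)\le G\le\Gamma\tau H.$$

This completes the induction. □

We can now prove the complexity bound.

**Theorem 1** *Let (P) satisfy the assumptions of Sect. 2, including (3). Put $\ell=\ln2\kappa$ and $j_0=\lceil3\log_2\kappa\rceil+47$. Each stage of the EPM solves $O(\kappa^{1/3}\ell^2)$ Newton systems, and the following statements hold.*

(1) *In every frame $j\ge j_0$ the leading variables are exactly the positive components of $(s^*,\lambda^*)$. Thus the active set is identified after $O(\kappa^{1/3}\ell^3)$ Newton systems.*

(2) *If the solution is unique, then it is the only solution of the linear system $(u,v)\in\mathcal M$, $v=0$, written in frame $j_0$.*

(3) *Whether or not the solution is unique, for $0<\varepsilon\le Z$ the point $u=\frac34\sigma$, $v=0$ of the current frame is an $\varepsilon$-solution after $O(\ell^2+\ln(Z/\varepsilon))$ stages.*

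*Proof* The cost of a stage follows from Lemmas 4 and 5.

(1) Suppose that $v_i^*>0$ in frame $j$. Then $v_i^*=z_i\ge1/H$, and $\sigma_i\ge1/(\sqrt\Gamma H)$ by (20). The first inequality in (19) gives $2^j\le2\Gamma^{3/2}\kappa^3=2^{46}\kappa^3$. Hence $j<j_0$.

(2) This follows from statement (1) and Lemma 1.

(3) Let $\sigma^j$ be the scales of frame $j$. By (13), $U_i\le Z+(6R+\frac14)\sigma_i$. By (20), $V_i\le64\tau/\sigma_i^2\le64\Gamma\kappa^2Z$. So the maximum of $Z$ and the scales grows by a factor $O(\kappa^2)$ per stage, and

$$\|\sigma^{j_0}\|_\infty\le Ze^{O(\ell^2)}. \tag{21}$$

Let $(\bar u^l,\bar v^l)\in\mathcal M$ be the point $(\bar t,\bar y)$ of a stage $l\ge j_0$ in unscaled coordinates. In such a stage $y^*=0$, so (11) gives $\bar\mu_i/\sigma_i\le3W/z_i\le3WH$. With (13), (20) and $R\ge\sqrt\Gamma$, we get

$$\|\bar v^l\|_\infty\le7WH\le\Gamma\kappa^2Z\,2^{-l}. \tag{22}$$

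By statement (1), no leading variable changes in these stages. Hence $\sigma^{l+1}=\bar u^l+\frac14\sigma^l$, and for $j>j_0$

$$\tfrac34\sigma^j=\sum_{l=j_0}^{j-1}3\cdot4^{l-j}\bar u^l+\tfrac34\,4^{j_0-j}\sigma^{j_0}.$$

The point

$$\sum_{l=j_0}^{j-1}3\cdot4^{l-j}(\bar u^l,\bar v^l)+4^{j_0-j}(u^*,0)$$

is a convex combination of points of $\mathcal M$. By (21) and (22), each of its components differs from the corresponding component of $(\frac34\sigma^j,0)$ by at most

$$4^{j_0-j}Ze^{O(\ell^2)}+3\Gamma\kappa^2Z\,2^{-j}.$$

There are $2p\le2\kappa$ components, and $(\frac34\sigma^j,0)$ is nonnegative and complementary. This proves statement (3). □

*Remark 1* To compare with [3, 10], consider a feasible system $\|Mx-f\|_\infty\le1$, where $M$ has $p/2$ rows and full column rank. Let $0<\varepsilon\le1$, relax both bounds by $\varepsilon/2$, and take the zero objective. Then (3) holds with $Z=3$ and $H=2p/\varepsilon$. Statement (3), followed by a least-squares fit, gives $\|Mx-f\|_\infty\le1+\varepsilon$ after $\tilde O(p^{1/3}\varepsilon^{-1/3})$ systems. The bound obtained from [3] is $\tilde O(p^{1/3}\varepsilon^{-2/3})$.

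## 6 Randomly perturbed problems

We keep the rank assumptions of Sect. 2, but we no longer assume (3). Let $\xi,\zeta\in\mathbb R^p$ be random vectors whose $2p$ entries are independent and have densities at most $\phi$. The perturbed problem is

$$\min\{\tfrac12x^TQx+(c+A^T\zeta)^Tx\mid Ax\ge b-\xi,\ Bx=d\}. \tag{23}$$

For a problem in standard form, where $A=I$, this perturbs every lower bound and every cost coefficient independently. The matrices are not perturbed. The affine set of (23) is $\mathcal M+(\xi,\zeta)$.

**Lemma 6** *For each $i$ and each $a\ge0$, the probability that (23) has a solution with $s_i+\lambda_i\le a$ is at most $2\phi a$.*

*Proof* Fix all perturbations except $\xi_i$ and $\zeta_i$, and let $\mathcal M'$ be $\mathcal M$ shifted by the fixed ones. Consider the points of $\mathcal M'$ whose pairs $(s_j,\lambda_j)$, $j\ne i$, are nonnegative and complementary. Let $C\subset\mathbb R^2$ be the set of their $i$th pairs.

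For two such points, $(s_j-s_j')(\lambda_j-\lambda_j')\le0$ for all $j\ne i$. So (1) gives

$$(s_i-s_i')(\lambda_i-\lambda_i')\ge0\quad\text{on } C.$$

If a horizontal line contains two points of $C$, consider the open interval between their first coordinates. By the last inequality, the intervals belonging to different lines are disjoint. Hence all but countably many horizontal lines meet $C$ in at most one point.

A solution of (23) with $\lambda_i=0$ and $0\le s_i\le a$ gives the point $(s_i-\xi_i,-\zeta_i)\in C$. For almost every $\zeta_i$, this confines $\xi_i$ to an interval of length $a$. The probability of this event is at most $\phi a$. The case $s_i=0$, $0\le\lambda_i\le a$ is symmetric. □

**Theorem 2** *Let $Z>0$ and $0<\delta<1$, and put*

$$H=\frac{4\phi p}{\delta}\Big(1+\ln\frac{2p}\delta\Big),\qquad\kappa=ZH.$$

*With probability at least $1-\delta$ the following holds. If (23) has a solution with $\|s\|_\infty\le Z$ and $\|\lambda\|_\infty\le Z$, then this solution is unique, and the EPM with parameters $Z,H$ finds it exactly by solving*

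$$O(\kappa^{1/3}\ln^32\kappa)=\tilde O\big((p\phi Z/\delta)^{1/3}\big)$$

*linear systems.*

*Proof* By Lemma 6 with $a=0$, almost surely every solution is strictly complementary. By Lemma 1 there is then at most one solution. Let $z_i=s_i+\lambda_i$ at this solution, and let $z_i=\infty$ if there is none.

Put $a_0=\delta/(4\phi p)$. By Lemma 6, $\min_iz_i>a_0$ with probability at least $1-\delta/2$. The same lemma gives

$$\mathbb E\Big[\frac{\mathbf 1\{z_i>a_0\}}{z_i}\Big]\le\int_0^{1/a_0}\min\Big\{1,\frac{2\phi}{q}\Big\}\,dq=2\phi\Big(1+\ln\frac{2p}\delta\Big).$$

By Markov's inequality, the sum of these $p$ truncated variables exceeds $H$ with probability at most $\delta/2$. So $\sum_i1/z_i\le H$ with probability at least $1-\delta$. On this event a solution bounded by $Z$ satisfies (3), and Theorem 1 applies. □

For some classes of problems the bound $Z$ is automatic.

**Corollary 1** *Consider the minimization of $\frac12x^TQx+c^Tx$ over $[0,1]^n$. Let $Q$ be positive semidefinite, possibly singular, with absolute row sums at most 1, and let $\|c\|_\infty\le1$. Let the entries of $\xi$ and $\zeta$ be independent and uniform on $[-\eta,\eta]$, where $0<\eta\le\frac14$. With probability at least $1-\delta$, the EPM solves the perturbed problem exactly with $\tilde O((n/(\eta\delta))^{1/3})$ linear systems.*

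*Proof* The perturbed box has nonempty interior, so a solution exists, and at most one bound of each variable is active. The slacks are at most $\frac32$. The multipliers are bounded by the largest absolute entry of the gradient, which is at most $\frac54+1+\frac12$. Apply Theorem 2 with $p=2n$, $\phi=1/(2\eta)$ and $Z=3$. □

## 7 Lower bound

We now consider deterministic methods that know $p$, $Z$, $H$ and $b$, and learn about $\mathcal M$ only through Newton systems. Such a method chooses $D$ and $r$ by any rule from the previous answers, and receives the pair $(s,\lambda)$ defined by (2). All other computation is free. The EPM with the output of Theorem 1(3) is a method of this kind.

We need an auxiliary fact. We write $e_i$ for the coordinate vectors.

**Lemma 7** *Let $d_0,J\ge1$ be integers, let $\mathcal L\subset\mathbb R^p$ be a subspace of dimension at most $d_0$, and let $F$ be a set of at least $4d_0J+1$ indices. There exist $i\in F$ and $\chi\perp\mathcal L$, supported on at most $4d_0J+1$ indices of $F$, such that*

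$$\chi_i=1,\qquad\|\chi-e_i\|_\infty\le2/J,\qquad\|\chi-e_i\|^2\le2/J.$$

*Proof* Choose uniformly at random an index $i\in F$ and $J$ disjoint groups of $4d_0$ other indices of $F$. For a group $G$, let $\Pi$ be the orthogonal projector onto the restriction of $\mathcal L$ to $G\cup\{i\}$. Its trace is at most $d_0$, so fewer than half of its diagonal entries exceed $\frac12$. By symmetry, $\Pi_{ii}\le\frac12$ with probability at least $\frac12$. Hence for some choice this holds for at least $J/2$ groups.

For each of these groups, the vector $(I-\Pi)e_i/(1-\Pi_{ii})$, extended by zeros, is orthogonal to $\mathcal L$. Its $i$th entry is 1 and its squared norm is at most 2. The average of these vectors has the required properties. □

We call $i$ the *pivot* of $\chi$.

**Theorem 3** *Let $Z\ge4$, $H=p$, $\kappa=ZH$, $0<\varepsilon<1$, and*

$$N=\Big\lfloor\tfrac1{300}\min\{\kappa^{1/3},\sqrt p\}\Big\rfloor.$$

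*For every deterministic method as above there is a linear program with $p$ inequalities, satisfying (3), on which the method does not find an $\varepsilon$-solution with fewer than $N$ Newton systems.*

*Proof* We may assume $N\ge1$. Put

$$K=8N,\qquad m=\min\{Z-3,N\},\qquad d_0=4N,\qquad J=\lceil p/(100N)\rceil.$$

The choice of $N$ gives

$$N^2\le N^3/m\le p/80000,\qquad2m/J\le\tfrac12,\qquad4d_0J+1\le0.3p. \tag{24}$$

Let $h_1=1-K$ and $h_i=2$ for $i>1$. The program has zero objective, no equations, and $b=-h$. The columns of $A$ form a basis of the space $\mathcal V$ spanned by

$$a_l=(f_{l-1}+g_{l-1})+(f_l-g_l)\quad(l=1,\dots,N),\qquad a_{N+1}=f_N+g_N,$$

where $f_0+g_0:=e_1$. Thus $\mathcal M=(h+\mathcal V)\times\mathcal V^\perp$. The vectors $f_l$ and $g_l$ are chosen when the $l$th system is posed. We write $\mathcal V_l=\operatorname{span}(a_1,\dots,a_l)$.

*Construction.* We keep a vector $P$ equal to $2K$ times the sum of all vectors $f_l$ built so far, including the one under construction. Its value after step $l$ is $P^l$, and $P^0=0$. Each index is either free or retired, and new vectors are supported on free indices. Initially only index 1 is retired.

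Let the $l$th system have data $(D,r)$, and let $\lambda^1,\dots,\lambda^{l-1}$ be the multipliers in the earlier answers. Let $\mathcal L$ be spanned by the $2l$ vectors

$$\lambda^1,\dots,\lambda^{l-1},\quad r-Dh,\quad Da_1,\dots,Da_{l-1},\quad D(f_{l-1}+g_{l-1}).$$

Split the free indices into two halves $F^-$ and $F^+$ so that, for some $\vartheta>0$, we have $D_{ii}\le\vartheta$ on $F^-$ and $D_{ii}\ge\vartheta$ on $F^+$.

Lemma 7, applied on $F^-$ with one group, gives $g_l\perp\mathcal L$ with a pivot $i_l$ and with $\langle g_l,Dg_l\rangle\le3\vartheta$. We retire its support.

We build $f_l$ from zero by increments. For each increment, apply Lemma 7 with $J$ groups on the free part of $F^+$, to get $\chi$ orthogonal to $\mathcal L$ and to the current vectors $Df_l$ and $P$. Add $\gamma\chi/(2K)$ to $f_l$. Here $\gamma=m$, unless a smaller positive value already gives

$$\langle f_l,Df_l\rangle=\langle g_l,Dg_l\rangle. \tag{25}$$

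Then retire the pivot of $\chi$ and all indices with $|P_i|>\frac12$. We stop when (25) holds.

*The construction can be completed.* An increment with $\gamma=m$ raises $\langle f_l,Df_l\rangle$ by at least $\vartheta m^2/(4K^2)$. So one step has at most $13K^2/m^2$ increments, and all steps together have at most $832N^3/m^2$.

Consider the sum of $P_i^2$ over the indices that have not been pivots of increments. Since $\chi\perp P$, an increment with pivot $i$ raises this sum by at most

$$2\gamma|P_i|+2\gamma^2/J\le2m.$$

Hence at most $6656N^3/m$ other indices are retired because $|P_i|>\frac12$. The supports of the $g_l$ contain at most $17N^2$ indices. By (24), the total number of retired indices never exceeds $7506N^3/m\le p/10$. So $F^-$ and the free part of $F^+$ have at least $0.3p$ elements whenever Lemma 7 is used.

*The answers.* We answer the $l$th system by

$$s^l=h+q,\qquad\lambda^l=r-Dh-Dq,$$

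where $q\in\mathcal V_l$ is the unique vector for which $\lambda^l\perp\mathcal V_l$. The vectors $f_l$ and $g_l$ are orthogonal to $\mathcal L$ and have disjoint supports. Therefore $\langle\lambda^l,f_l+g_l\rangle$ is a multiple of $\langle f_l,Df_l\rangle-\langle g_l,Dg_l\rangle$, which is zero by (25). All later vectors $f$ and $g$ are orthogonal to $\lambda^l$ by construction. Thus $\lambda^l\perp\mathcal V$, and every answer is correct for the final program.

*The program satisfies (3).* An increment changes the pivot entry of $P$ by an amount in $[0,m]$, and every other entry by at most $\frac12$. Retired entries never change. So $-1\le P_i^N\le m+1$ for all $i$, and $P_1^N=0$. All entries of

$$s^*=h+K(a_1+\dots+a_{N+1})=h+Ke_1+P^N$$

therefore lie in $[1,Z]$. The solution $(s^*,0)$ satisfies (3) with $H=p$.

*Every point of $h+\mathcal V_N$ has an entry at most $-1$.* Suppose instead that $q=\sum_{l\le N}x_la_l$ and that all entries of $h+q$ exceed $-1$. Put $x_{N+1}=0$ and $\Theta=\sum_{l\le N}|x_l-x_{l+1}|$. Then

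$$q=x_1e_1+\sum_{l=1}^N\big((x_l+x_{l+1})f_l+(x_{l+1}-x_l)g_l\big).$$

The first entry gives $x_1>K-2\ge6N$. At the pivot $i=i_l$ we have

$$q_i=x_{l+1}-x_l+\frac1{2K}\sum_{j<l}(x_j+x_{j+1})(P_i^j-P_i^{j-1}).$$

This index was free before step $l$, so $|P_i^j|\le\frac12$ for $j<l$. The sequence $x_j+x_{j+1}$ has absolute values and total variation at most $2\Theta$. Summation by parts bounds the last term by $\Theta/K$ in absolute value. Since $q_i>-3$, we get $x_l-x_{l+1}\le3+\Theta/K$. Consequently

$$x_1=2\sum_{l=1}^N\max\{x_l-x_{l+1},0\}-\Theta\le6N+\frac\Theta4-\Theta\le6N,$$

a contradiction.

*Conclusion.* If the method poses $N$ systems during the construction, we are done. Otherwise it stops earlier with an output $(\tilde s,\tilde\lambda)$. We complete the $N$ steps by posing the system with $D=I$ and $r=\tilde s$ as often as needed. Its answer $s^N$ is the orthogonal projection of $\tilde s$ onto $h+\mathcal V$, and it lies in $h+\mathcal V_N$. If $\tilde s\ge0$, then $\|\tilde s-s^N\|\ge1$. So the output is not an $\varepsilon$-solution. □

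For $4p\le\kappa\le p^{3/2}$ and fixed $\varepsilon<1$, Theorems 1(3) and 3 agree up to logarithmic factors.

## 8 Concluding remarks

For convex quadratic programs, the time needed to identify the active set can be bounded through the optimal slacks and multipliers alone. No constant of linear independence or of second-order sufficiency is involved. The bound depends on the harmonic mean of the $z_i$, so a few nearly degenerate constraints do little harm. This matters for perturbed problems, where the smallest $z_i$ can be of order $1/(\phi p)$.

The results have clear limits. The method differs from that of [11] in its scaling rule, its multipliers update, and its exchange of slacks with multipliers. It needs the bounds $Z$ and $H$, and its constants are far too large for computation. Theorem 3 concerns deterministic methods in the worst case, and we have not shown that the exponent in Theorem 2 is optimal for perturbed problems.

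The proof of Theorem 1(1) uses only the monotonicity of $\mathcal M$ and the solvability of (2). For nonlinear convex programs, (2) becomes a nonlinear system. It remains to be seen when a few Newton steps can replace its exact solution. Global convergence for nonconvex problems, which was raised in [11], is outside the reach of these arguments. So is a bound independent of the data, which log-barrier methods are known to lack [1].
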